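\documentclass[final,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[algoruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathbb T}
\newcommand{\iu}{\mathrm i}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Conditioning of palindromic quadraticizations of $\top$-palindromic pencils: the optimal exponent is $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In order to solve algebraic $\top$-Riccati equations by Cyclic Reduction, Iannazzo, Meini and Poloni turn a $\top$-palindromic pencil into a quadratic matrix polynomial. One of their constructions loses the palindromic structure. The other keeps it, but repeats every eigenvalue and squares the condition number $\kappa$ on the unit circle. We determine how far the square can be improved. Every real $\top$-palindromic pencil of size $2n$ that is nonsingular on the unit circle is a right factor of a $\top$-palindromic quadratic polynomial of the same size, with no additional eigenvalues other than $0$ and $\infty$, and with condition number $\mathcal O(\kappa^{3/2}\min\{n,\log 2\kappa\})$. It can be chosen so that, in exact arithmetic, Cyclic Reduction converges without breakdown. Conversely, for each $n\ge3$ we give pencils for which all such polynomials have condition number at least $c_n\kappa^{3/2}$. If arbitrary additional eigenvalues are allowed, the lower bound $c_n\kappa^{3/2-1/n}$ still holds.
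\end{abstract}

\section{Introduction}

Let $A,B,C,D$ be real $n\times n$ matrices. The nonsymmetric algebraic $\top$-Riccati equation ($\top$-NARE)
\begin{equation}\label{eq:tnare}
DX+X^\top A-X^\top BX+C=0
\end{equation}
was linked in \cite{bimp} to the $\top$-palindromic pencil
\begin{equation}\label{eq:phi}
\varphi(z)=\M+z\M^\top,\qquad \M=\begin{bmatrix}C&D\\A&-B\end{bmatrix}.
\end{equation}
Suppose that $\varphi(z)$ is nonsingular on the unit circle $\T$. If the deflating subspace of the eigenvalues inside $\T$ has a basis $\begin{bsmallmatrix}I\\X\end{bsmallmatrix}$, then $X$ is the stabilizing solution of \eqref{eq:tnare}.

Iannazzo, Meini and Poloni \cite[Section 7]{imp} compute this subspace by applying Cyclic Reduction to one of the two \emph{quadraticizations}
\begin{equation}\label{eq:old}
\mathcal Q(z)=\varphi(z)\begin{bmatrix}0&I\\zI&0\end{bmatrix},\qquad \varphi(z)^2,
\end{equation}
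the second one up to the change of variable $z\mapsto-z$. The polynomial $\mathcal Q(z)$ adds eigenvalues only at $0$ and $\infty$, but it is not palindromic. The polynomial $\varphi(z)^2$ is palindromic, which roughly halves the cost of the iteration, but it performs poorly on their ill-conditioned examples. They explain this by an analogy with the normal equations \cite[Section 9.1]{imp}. The loss can be measured by
\begin{equation}\label{eq:kappa}
\kappa(S)=\max_{z\in\T}\norm{S(z)}\cdot\max_{z\in\T}\norm{S(z)^{-1}},
\end{equation}
the condition number of the bi-infinite block Toeplitz matrix defined by the matrix polynomial $S(z)$. Indeed, $\kappa(\mathcal Q)=\kappa(\varphi)$, while $\kappa(\varphi^2)=\kappa(\varphi)^2$. We ask how much of this loss is forced by the palindromic structure.

Changes of degree that preserve this structure have mostly been studied from an algebraic point of view. In \cite{hls}, palindromic polynomials of even degree are reduced to quadratic ones. In \cite{dhp}, structured companion forms of degree $\ell$ are built for degrees that are odd multiples of $\ell$, and are shown not to exist from degree four to degree two. The spectral data of $\top$-palindromic quadratic polynomials over an algebraically closed field are characterized in \cite{ddmp}. The closest known obstruction comes from \cite{m4}: the Jordan structures allowed at $z=-1$ depend on the parity of the degree. It does not apply to pencils that are nonsingular on $\T$, and we know of no earlier lower bound on \eqref{eq:kappa} for their quadraticizations.

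We call \emph{palindromic quadraticization} of $\varphi(z)$ any real $\top$-palindromic quadratic polynomial $S(z)=L(z)\varphi(z)$, where $L(z)$ is a $2n\times2n$ pencil. We call it \emph{exact} if $\det L(z)$ is a nonzero constant times $z^n$, so that $S(z)$ has the same eigenvalues as $\mathcal Q(z)$.

On the positive side, we show that every real pencil \eqref{eq:phi} that is nonsingular on $\T$ has an exact palindromic quadraticization with
\[
\kappa(S)\le c\,\min\{n,\log 2\kappa(\varphi)\}\,\kappa(\varphi)^{3/2},
\]
where $c$ is an absolute constant. The construction does not use the deflating subspaces of $\varphi(z)$. It can be arranged that, in exact arithmetic, Cyclic Reduction does not break down and converges quadratically.

On the negative side, for every $n\ge3$ we give pencils with $\kappa(\varphi)\to\infty$ for which
\begin{align*}
\kappa(S)&\ge c_n\,\kappa(\varphi)^{3/2}&&\text{for every exact palindromic quadraticization},\\
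\kappa(S)&\ge c_n\,\kappa(\varphi)^{3/2-1/n}&&\text{for every palindromic quadraticization}.
\end{align*}
Thus no exponent smaller than $3/2$ works in all dimensions, whatever eigenvalues are added. The first bound extends to palindromic polynomials of any fixed size and even degree that add eigenvalues only at $0$ and $\infty$ and contain the eigenvectors of $\varphi(z)$, in a sense specified below. Finally, if $z^{-1}S(z)$ is required to be definite on $\T$, as it is for $\varphi(z)^2$, then the square cannot be improved.

Section~\ref{sec:prel} fixes the notation. The new quadraticization is built in Section~\ref{sec:upper} and combined with Cyclic Reduction in Section~\ref{sec:cr}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:con} some final remarks.

\section{Preliminaries}\label{sec:prel}

All norms are Euclidean, and $\norm{S}_\T=\max_{z\in\T}\norm{S(z)}$. A real matrix polynomial $S(z)=\sum_{j=0}^{\ell}S_jz^j$ is \emph{$\top$-palindromic of grade $\ell$} if $S_j^\top=S_{\ell-j}$ for all $j$; quadratic means of grade $2$. It is \emph{non-critical} if it is nonsingular on $\T$. Otherwise we set $\kappa(S)=\infty$.

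If $S(z)$ is $\top$-palindromic of grade $2d$, then $z^{-d}S(z)$ is Hermitian on $\T$. Adding real multiples of $z^dI$ shows that $1/\kappa(S)$ is the relative distance from $S(z)$ to the critical polynomials with the same structure.

A non-critical pencil \eqref{eq:phi} has $n$ eigenvalues on each side of $\T$. The corresponding real deflating subspaces are called \emph{stable} and \emph{unstable}. We write
\[
\varphi(z)=(1+z)H+(1-z)K,\qquad H=\tfrac12(\M+\M^\top),\quad K=\tfrac12(\M-\M^\top),
\]
and we introduce the Hermitian matrices
\begin{equation}\label{eq:h}
h(\theta)=\sin\theta\,H+\iu\cos\theta\,K,\qquad\text{so that}\qquad \varphi(-e^{2\iu\theta})=-2\iu e^{\iu\theta}h(\theta).
\end{equation}
We also set
\[
\kappa=\kappa(\varphi),\qquad \kappa_-=\norm{\varphi}_\T\norm{\varphi(-1)^{-1}}\in[1,\kappa].
\]

For the lower bounds we use a class wider than that of quadraticizations. A \emph{$(d,m)$-embedding} of $\varphi(z)$ is a real $m\times m$ $\top$-palindromic polynomial $S(z)$ of grade $2d$ with the following property. There is a real $m\times2n$ polynomial $E(z)$, of degree at most $d$ and with orthonormal columns on $\T$, such that
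\[
\varphi(\lambda)v=0,\quad\lambda\in\mathbb C\setminus\{0\}\qquad\Longrightarrow\qquad S(\lambda)E(\lambda)v=0.
\]
The embedding is \emph{exact} if $\det S(z)/\det\varphi(z)$ is a nonzero constant times a power of $z$. A palindromic quadraticization is a $(1,2n)$-embedding with $E=I$. The factor $E(z)$ allows for padding and for block shifts like the one in $\mathcal Q(z)$.

We need the following standard facts on Cyclic Reduction; see \cite{bm} and \cite[Chapters 3 and 7]{blm}. The iteration is written out in \cite[Section 7]{imp}.

\begin{theorem}\label{thm:known}
Let $S(z)=S_0+S_1z+S_2z^2$ be non-critical. Suppose that
\begin{enumerate}
\item every finite block tridiagonal Toeplitz matrix with blocks $S_0,S_1,S_2$ below, on and above the diagonal is nonsingular;
\item the equations $S_0+S_1G+S_2G^2=0$ and $S_2+S_1\wh G+S_0\wh G^2=0$ have solutions of spectral radius less than one.
\end{enumerate}
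Then Cyclic Reduction does not break down, and its approximations converge quadratically to $G$.
\end{theorem}

\section{Quadraticization with exponent $3/2$}\label{sec:upper}

In this section and in the next one $\varphi(z)$ is real and non-critical, and $c$ denotes absolute constants that may change from line to line. We scale $\M$ so that $\max_\theta\norm{h(\theta)}=1$. With $r(\theta)=h(\theta)^{-1}$, we then have
\[
\norm H,\norm K\le1,\qquad \max_\theta\norm{r(\theta)}=\kappa,\qquad \norm{K^{-1}}=\kappa_-.
\]
Set $g(\theta)=h'(\theta)r(\theta)$. This function has period $\pi$, and $\norm{g(\theta)}\le\kappa$ because $h'(\theta)=h(\theta+\pi/2)$. The identity $h(\tau)=\cos(\theta-\tau)h(\theta)-\sin(\theta-\tau)h'(\theta)$ gives
\begin{equation}\label{eq:dd}
r(\theta)-\cos(\theta-\tau)\,r(\tau)=-\sin(\theta-\tau)\,r(\tau)g(\theta).
\end{equation}

Thus $r(\tau)g(\theta)$ is essentially a divided difference of $r$, and the inverse of our quadraticization will be made of such terms. For $\tau=0$ we only have the bound $\kappa^2$. We shall see that $\tau$ can be moved by about $\kappa^{-1/2}$ without making the coefficients large, and that this gains a factor $\kappa^{1/2}$.

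\subsection{A right equivalent pencil}

The first lemma is a matrix variant of Spijker's lemma \cite{spijker}. It rests on a classical Bernstein inequality for rational functions (see \cite{be} for sharp forms), whose short proof we include.

\begin{lemma}\label{lem:var}
We have $\int_{-\pi}^{\pi}\norm{r'(\theta)}\,d\theta\le12\pi n\kappa$.
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues inside $\T$, a list closed under conjugation. Set
\[
b(z)=\prod_j\frac{z-\lambda_j}{1-\lambda_jz},\qquad \beta(w)=b(-w^2),\qquad R(w)=-2\iu w\,\varphi(-w^2)^{-1}.
\]
Then $\beta$ is a Blaschke product of degree $2n$, $R(e^{\iu\theta})=r(\theta)$, and $f=\beta R$ is analytic on the closed unit disk. Let $\Theta=\beta^2$. Since $R(1/w)^\top=-R(w)$ and $\beta(1/w)=1/\beta(w)$, the functions $f/\Theta$ and $f/\Theta^2$ are analytic and bounded for $|w|\ge1$. Hence, for $|w_0|<1$,
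\[
f'(w_0)=\frac1{2\pi\iu}\oint_\T f(w)\Bigl(1-\frac{\Theta(w_0)}{\Theta(w)}\Bigr)^2\frac{dw}{(w-w_0)^2}.
\]
By the Poisson formula, $\norm{f'(w_0)}\le\kappa\,(1-|\Theta(w_0)|^2)/(1-|w_0|^2)$. Radial limits give $\norm{f'}\le\kappa|\Theta'|=2\kappa|\beta'|$ on $\T$, so that $\norm{R'}\le3\kappa|\beta'|$. Finally, the integral of $|\beta'|$ over $\T$ is $4\pi n$.
\end{proof}

\begin{lemma}\label{lem:F}
Let $\gamma=n\kappa\kappa_-^{1/2}$ or $\gamma=\kappa^{3/2}\log2\kappa$. There is a real invertible matrix $F$ such that $F^\top H=HF$, $F^\top K=KF$, and $\wt K=KF$ satisfies
\[
\norm{\wt K}\le2,\qquad\norm{\wt K^{-1}}\le\kappa,\qquad\max_\theta\norm{\wt K^{-1}g(\theta)}\le c\gamma.
\]
\end{lemma}
\begin{proof}
Let $N=K^{-1}H$ and $F_x=I+x^2N^2$, where $x=\tan\tau$ and $|\tau|\le\pi/4$. Since $N^\top K=-KN$ and $N^\top H=-HN$, the matrix $F_x$ has the two required symmetries. From $h(\pm\tau)=K(\iu\cos\tau\,I\pm\sin\tau\,N)$ we see that $F_x$ is invertible and that
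\begin{equation}\label{eq:Fx}
KF_x=K+x^2HK^{-1}H,\qquad(\iu KF_x)^{-1}=\frac{\cos\tau}2\bigl(r(\tau)+r(-\tau)\bigr).
\end{equation}
In particular, $\norm{(KF_x)^{-1}}\le\kappa$.

\emph{First value of $\gamma$.} Let $\tau_0=\frac\pi4\kappa_-^{-1/2}$. For $0<\tau<\tau_0$ we have $x^2\le1/\kappa_-$, hence $\norm{KF_x}\le2$. Consider the condition
\begin{equation}\label{eq:lip}
\norm{r(\theta)-r(\tau)}\le\alpha|\theta-\tau|\qquad\text{for all }\theta\in[-\pi,\pi].
\end{equation}
By Lemma~\ref{lem:var} and the weak-type Hardy--Littlewood maximal inequality, it fails on a set of $\tau\in(0,\tau_0)$ of measure at most $cn\kappa/\alpha$. So it holds with $\alpha=cn\kappa/\tau_0$ on at least half of $(0,\tau_0)$. Fix such a $\tau$ and take $F=F_x$.

For $|\theta-\tau|\le\pi/2$, equations \eqref{eq:dd} and \eqref{eq:lip} give
\[
\norm{r(\tau)g(\theta)}\le\tfrac\pi2\alpha+\kappa\le c\gamma.
\]
By periodicity this holds for all $\theta$. Since $h(-\theta)=-\overline{h(\theta)}$, the matrix $r(-\tau)g(\theta)$ is the complex conjugate of $r(\tau)g(-\theta)$, and it obeys the same bound. The claim follows from \eqref{eq:Fx}.

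\emph{Second value of $\gamma$.} Now we average over $x$. Let $a=\kappa^{-1/2}$, and let $w(x)=\frac2{\pi a^2}\sqrt{a^2-x^2}$ be the semicircle density on $[-a,a]$. Off the imaginary axis, the function
\[
f(\nu)=\int_{-a}^a\frac{w(x)\,dx}{1+x^2\nu^2}=\frac2{1+\sqrt{1+a^2\nu^2}}
\]
is analytic and satisfies $f\cdot(1+\frac{a^2}4\nu^2f)=1$. Since $\varphi(z)$ is non-critical, $N$ has no eigenvalues on that axis. Hence the real matrix $f(N)=\int F_x^{-1}w(x)\,dx$ has the inverse
\[
F=I+\tfrac{a^2}4Nf(N)N.
\]
The two symmetries are preserved by inversion and by averaging, so $F$ has them. Moreover,
\[
\wt K^{-1}=\int_{-a}^a(KF_x)^{-1}w(x)\,dx,\qquad \wt K=K+\tfrac{a^2}4H\wt K^{-1}H.
\]
The first identity gives $\norm{\wt K^{-1}}\le\kappa$, and then the second gives $\norm{\wt K}\le5/4$. In the variable $\tau$ the density is at most $4/(\pi a)$. Therefore \eqref{eq:dd} and \eqref{eq:Fx} yield
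\[
\norm{\wt K^{-1}g(\theta)}\le\frac4{\pi a}\int_{-\pi/4}^{\pi/4}\min\Bigl\{\kappa^2,\frac{2\kappa}{|\sin(\theta-\tau)|}\Bigr\}\,d\tau\le c\,\kappa^{3/2}\log2\kappa.\qedhere
\]
\end{proof}

The first formula in \eqref{eq:Fx} is a scaled step of the palindromic doubling algorithm of \cite{pda}, with the roles of $H$ and $K$ exchanged. Here, however, both $H$ and $K$ are multiplied by $F$. The resulting pencil $\varphi(z)F=F^\top\varphi(z)$ is $\top$-palindromic and has the same eigenvalues and deflating subspaces as $\varphi(z)$.

\subsection{A pencil with eigenvalues at zero and infinity}

Next we look for a second $\top$-palindromic pencil with skew-symmetric part $\wt K$, whose eigenvalues are $0$ and $\infty$. Let
\[
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad H_0=\begin{bmatrix}0&-I\\-I&0\end{bmatrix},\qquad M_0=H_0+J=\begin{bmatrix}0&0\\-2I&0\end{bmatrix}.
\]
The pencil will be congruent to $M_0+zM_0^\top$, in Lagrangian coordinates adapted to the data. The idea of adapting such coordinates in order to keep a representation bounded appears, with a different construction, in \cite{mp}.

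\begin{lemma}\label{lem:W}
Let $\wt H$ be real symmetric and let $\wt K$ be real, skew-symmetric and invertible, both of size $2n$. There is a real matrix $W$ such that $W^\top JW=\wt K$, the matrix $P=W^\top H_0W-\wt H$ is invertible, and
\begin{equation}\label{eq:W}
\norm W^2\le c\norm{\wt K},\qquad\norm{W^{-1}}^2\le c\norm{\wt K^{-1}},\qquad\norm{WP^{-1}W^\top}\le c.
\end{equation}
\end{lemma}
\begin{proof}
The real Schur form of $\wt K$ provides $W_0$ with $W_0^\top JW_0=\wt K$, $\norm{W_0}^2=\norm{\wt K}$ and $\norm{W_0^{-1}}^2=\norm{\wt K^{-1}}$. Set $\wh H=W_0^{-\top}\wt HW_0^{-1}$ and $\wh M=\wh H+J$. No bound on $\wh H$ will be needed. We split vectors as $y=(y_1,y_2)$, with blocks of length $n$.

\emph{Step 1: a rotation.} For real $x$ define
\[
\delta(x)^2=\min_y\bigl(\norm{x-y}^2+\norm{\wh My}^2\bigr)=x^\top Qx,\qquad Q=I-(I+\wh M^\top\wh M)^{-1}.
\]
The minimizer $y=(I-Q)x$ satisfies $\norm y\le\norm x$. The symmetric matrix $Q-J^\top QJ$ anticommutes with $J$. Hence it has an orthonormal basis of eigenvectors
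\[
O=[Jo_1,\dots,Jo_n,o_1,\dots,o_n]
\]
in which the $o_j$ belong to nonnegative eigenvalues. We have $O^\top JO=J$. After replacing $W_0$ by $O^\top W_0$, we may therefore assume that $\delta(x)\ge\delta(Jx)$ whenever $x_1=0$.

Let $x$ be a unit vector with $x_1=0$, and let $y$ and $y'$ be the minimizers for $x$ and $Jx$. Using $2J=\wh M-\wh M^\top$ we get
\begin{align*}
1=(Jx)^\top Jx&=(Jx-y')^\top Jx+y'^\top J(x-y)+\tfrac12\bigl(y'^\top\wh My-y^\top\wh My'\bigr)\\
&\le\tfrac32\bigl(\delta(x)+\delta(Jx)\bigr)\le3\delta(x).
\end{align*}
Taking $x$ proportional to $(0,y_2)$, we conclude that every real vector $y$ satisfies
\begin{equation}\label{eq:apriori}
\norm{y_2}\le3\bigl(\norm{y_1}+\norm{\wh My}\bigr).
\end{equation}

\emph{Step 2: a shear.} For a symmetric $n\times n$ matrix $Y$ let
\[
P_Y=\begin{bmatrix}Y&-I\\-I&0\end{bmatrix}-\wh H=\begin{bmatrix}Y&0\\-2I&0\end{bmatrix}-\wh M.
\]
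If $Y$ is real and $\norm Y\le2$, then $\norm{\wh My}\le\norm{P_Yy}+3\norm{y_1}$, and \eqref{eq:apriori} gives
\begin{equation}\label{eq:apriori2}
\norm y\le13\norm{y_1}+3\norm{P_Yy}.
\end{equation}

The matrix $P_{\iu I}$ is invertible. Indeed, if $P_{\iu I}y=0$, then $\norm{y_1}^2=\operatorname{Im}(y^*P_{\iu I}y)=0$. Thus $\wh My=0$, and \eqref{eq:apriori}, applied to the real and imaginary parts, gives $y=0$. So the polynomial $a\mapsto\det P_{aI}$ is nonzero, and we can fix $a\in[0,1]$ with $P_{aI}$ invertible.

Let $E_1=\begin{bsmallmatrix}I\\0\end{bsmallmatrix}$ and $\Xi=E_1^\top P_{aI}^{-1}E_1$. Choose a symmetric orthogonal matrix $\Sigma$ with $\Sigma\Xi=(\Xi^2)^{1/2}$, and take $Y=aI+\Sigma$. Since $P_Y=P_{aI}+E_1\Sigma E_1^\top$ and $I+\Sigma\Xi$ is invertible, $P_Y$ is invertible and
\[
E_1^\top P_Y^{-1}E_1=\Xi\bigl(I+(\Xi^2)^{1/2}\bigr)^{-1}.
\]
This block has norm at most one, so \eqref{eq:apriori2} gives $\norm{P_Y^{-1}E_1}\le16$. By symmetry $\norm{E_1^\top P_Y^{-1}}\le16$, and a second use of \eqref{eq:apriori2} gives $\norm{P_Y^{-1}}\le211$.

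Finally, let $\Psi=\begin{bsmallmatrix}I&0\\-Y/2&I\end{bsmallmatrix}$ and $W=\Psi W_0$. We have $\Psi^\top J\Psi=J$ and $\norm{\Psi^{\pm1}}\le2$. Moreover $P=W_0^\top P_YW_0$, so that $WP^{-1}W^\top=\Psi P_Y^{-1}\Psi^\top$.
\end{proof}

\subsection{The quadratic polynomial}

Take $F$ from Lemma~\ref{lem:F}, and apply Lemma~\ref{lem:W} to $\wt H=HF$ and $\wt K=KF$. Define
\begin{equation}\label{eq:S}
\psi(z)=W^\top(M_0+zM_0^\top)W,\qquad S(z)=\psi(z)P^{-1}F^\top\varphi(z).
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\varphi(z)$ be a real non-critical $\top$-palindromic pencil of size $2n$. The polynomial \eqref{eq:S} is an exact palindromic quadraticization of $\varphi(z)$. According to the choice made in Lemma~\ref{lem:F}, it satisfies
\[
\kappa(S)\le c\,n\kappa\kappa_-^{1/2}\le c\,n\kappa^{3/2}\qquad\text{or}\qquad\kappa(S)\le c\,\kappa^{3/2}\log2\kappa.
\]
\end{theorem}
\begin{proof}
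The pencils $\psi(z)$ and $\varphi(z)F$ have the same skew-symmetric part, so
\begin{equation}\label{eq:diff}
\psi(z)-\varphi(z)F=(1+z)P.
\end{equation}
It follows that
\begin{equation}\label{eq:S2}
S(z)=\psi(z)P^{-1}\psi(z)-(1+z)\psi(z)=\varphi(z)FP^{-1}\psi(z).
\end{equation}
The middle expression is $\top$-palindromic of grade $2$. Since $\det\psi(z)$ is a nonzero constant times $z^n$, the quadraticization is exact.

The matrix $h_0=\sin\theta\,H_0+\iu\cos\theta\,J$ is Hermitian, and $h_0^2=I$. Let $h_1=W^\top h_0W$. By \eqref{eq:h}, $S(-e^{2\iu\theta})$ equals a scalar of modulus $4$ times
\[
\sigma(\theta)=h_1P^{-1}h(\theta)F=W^\top\bigl(h_0\,WP^{-1}W^\top h_0-\sin\theta\,h_0\bigr)W.
\]
Hence $\norm{\sigma(\theta)}\le c$, by \eqref{eq:W} and $\norm{\wt K}\le2$.

To bound the inverse, write \eqref{eq:diff} as $h_1-h(\theta)F=\sin\theta\,P$. This gives
\[
\sin\theta\,\sigma(\theta)^{-1}=F^{-1}r(\theta)-h_1^{-1}.
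\]
By \eqref{eq:dd} with $\tau=0$, and by $h_0^{-1}=h_0$, the two terms are
\begin{align*}
F^{-1}r(\theta)&=\cos\theta\,(\iu\wt K)^{-1}-\sin\theta\,(\iu\wt K)^{-1}g(\theta),\\
h_1^{-1}&=\cos\theta\,(\iu\wt K)^{-1}+\sin\theta\,W^{-1}H_0W^{-\top}.
\end{align*}
Therefore, using continuity where $\sin\theta=0$,
\[
\sigma(\theta)^{-1}=-(\iu\wt K)^{-1}g(\theta)-W^{-1}H_0W^{-\top}.
\]
By Lemmas~\ref{lem:F} and~\ref{lem:W}, the norm of this matrix is at most $c\gamma+c\kappa\le c\gamma$.
\end{proof}

For fixed $n$, the first bound shows that only ill-conditioning at the point $z=-1$ can cause a loss.

\section{Cyclic Reduction}\label{sec:cr}

The matrix $z^{-1}S(z)$ is in general indefinite on $\T$, so the applicability of Cyclic Reduction needs a proof. We obtain it from one more parameter. Replace $W$ by
\[
W_\mu=\begin{bmatrix}\cosh\mu\,I&\sinh\mu\,I\\\sinh\mu\,I&\cosh\mu\,I\end{bmatrix}W,\qquad\mu\in\mathbb R,
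\]
and redefine $P$, $\psi(z)$ and $S(z)$ accordingly. We still have $W_\mu^\top JW_\mu=\wt K$, while $W^{-\top}PW^{-1}$ changes by $\mathcal O(\mu)$. Hence there is an absolute constant $\mu_0>0$ such that \eqref{eq:W} and Theorem~\ref{thm:upper} remain valid for $|\mu|\le\mu_0$.

\begin{theorem}\label{thm:cr}
For all but countably many $\mu\in[-\mu_0,\mu_0]$, the polynomial $S(z)$ satisfies both hypotheses of Theorem~\ref{thm:known}, and the stable deflating subspace of $\varphi(z)$ is $\ker(\M+\M^\top G)$.
\end{theorem}
\begin{proof}
We say that a sequence of real vectors $(x_j)$ \emph{solves} a polynomial $\sum_iS_iz^i$ if $\sum_iS_ix_{j+i}=0$ whenever all the terms are defined. A solution $(u_j)$ of $\varphi(z)$ satisfies $\wt H(u_j+u_{j+1})=\wt K(u_{j+1}-u_j)$. Since $\wt H$ is symmetric and $\wt K$ is skew-symmetric, any two solutions satisfy
\begin{equation}\label{eq:cons}
u_j^\top\wt Ku_j'=u_{j+1}^\top\wt Ku_{j+1}'.
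\end{equation}

The eigenspaces $\mathcal V_0$ and $\mathcal V_\infty$ of $\psi(z)$ consist, respectively, of the vectors
\[
a_\mu(y)=W^{-1}\begin{bmatrix}-\sinh\mu\,y\\\cosh\mu\,y\end{bmatrix},\qquad b_\mu(y)=W^{-1}\begin{bmatrix}\cosh\mu\,y\\-\sinh\mu\,y\end{bmatrix},\qquad y\in\mathbb R^n.
\]
A direct computation gives
\begin{equation}\label{eq:ab}
a_\mu(y)^\top\wt Ka_{\mu'}(y')=-b_\mu(y)^\top\wt Kb_{\mu'}(y')=\sinh(\mu'-\mu)\,y^\top y'.
\end{equation}

\emph{First hypothesis.} Fix $k\ge1$ and consider sequences $x_0,\dots,x_{k+1}$. The equations defined by a regular polynomial are linearly independent, because a dependence would produce a polynomial left null vector. So the solution spaces of $S(z)$, $\varphi(z)$ and $\psi(z)$ have dimensions $4n$, $2n$ and $2n$.

By \eqref{eq:S} and \eqref{eq:S2}, the first space contains the other two. By \eqref{eq:diff}, a common solution of $\varphi(z)$ and $\psi(z)$ has $x_{j+1}=-x_j$, and it vanishes because $\varphi(-1)$ is invertible. Thus each solution of $S(z)$ is a sum $u+v$ of solutions of $\varphi(z)$ and $\psi(z)$. The form of $M_0$ shows that $v_0\in\mathcal V_0$, $v_{k+1}\in\mathcal V_\infty$ and $v_1=\dots=v_k=0$.

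Suppose that the Toeplitz matrix with $k$ block rows is singular. Then $S(z)$ has a nonzero solution with $x_0=x_{k+1}=0$. So $\varphi(z)$ has a nonzero solution with
\[
u_0=a_\mu(y_0),\qquad u_{k+1}=b_\mu(y_\infty).
\]
Here $(y_0,y_\infty)\ne0$, for otherwise $\varphi(z)\sum_ju_jz^{-j}$ would vanish identically. By \eqref{eq:cons} and \eqref{eq:ab}, the vectors $(y_0,y_\infty)\in\mathbb R^{2n}$ obtained for distinct values of $\mu$ are orthogonal. Hence at most $2n$ values of $\mu$ are excluded for each $k$.

\emph{Second hypothesis.} On the stable subspace $\mathcal U$ there is a linear map $\Phi$, of spectral radius less than one, with $\M u+\M^\top\Phi u=0$. Applying \eqref{eq:cons} to the decaying solutions $(\Phi^ju)$ shows that $u^\top\wt Ku'=0$ for $u,u'\in\mathcal U$. By \eqref{eq:ab} and the same orthogonality argument, $\mathcal U\cap\mathcal V_0\ne\{0\}$ for at most $n$ values of $\mu$.

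For the other values, define $G=\Phi$ on $\mathcal U$ and $G=0$ on $\mathcal V_0$. The sequence $(G^jx)$ solves $\varphi(z)$ if $x\in\mathcal U$, and it solves $\psi(z)$ if $x\in\mathcal V_0$. So $S_0+S_1G+S_2G^2=0$. The matrix $\wh G$ is obtained in the same way from the unstable subspace and $\mathcal V_\infty$.

Finally, $(\M+\M^\top G)(u+v)=\M v$ for $u\in\mathcal U$ and $v\in\mathcal V_0$. If $\M v=0$, then \eqref{eq:diff} at $z=0$ and $\M F=F^\top\M$ give $Pv=0$. Hence $v=0$.
\end{proof}

Algorithm~\ref{alg} collects these steps for the first choice of $F$. With probability at least $1/2$ its polynomial satisfies the first bound of Theorem~\ref{thm:upper}. With probability one, in exact arithmetic, the iteration converges without breakdown. The preprocessing consists of a fixed number of matrix products, inversions, and symmetric or skew-symmetric eigendecompositions. In the definition of $\kappa_-$ one may replace $\norm\varphi_\T$ by $2\norm\M$, which affects only the constants.

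\begin{algorithm}
\textbf{Input:} a real matrix $\M$ whose pencil \eqref{eq:phi} is non-critical.

\textbf{Output:} a basis of the stable deflating subspace, and the stabilizing solution of \eqref{eq:tnare} if it exists.

Draw $\tau\in(0,\frac\pi4\kappa_-^{-1/2})$ and $\mu\in[-\mu_0,\mu_0]$ uniformly and independently\;
$F\gets I+\tan^2\tau\,(K^{-1}H)^2$\;
Compute $W$ from $HF$ and $KF$ as in Lemma~\ref{lem:W}\;
Form $S(z)$ by \eqref{eq:S}, with $W_\mu$ in place of $W$\;
Compute $G$ by Cyclic Reduction\;
Compute a basis $\begin{bsmallmatrix}U_1\\U_2\end{bsmallmatrix}$ of $\ker(\M+\M^\top G)$\;
If $U_1$ is invertible, set $X\gets U_2U_1^{-1}$\;
\caption{Cyclic Reduction on an exact palindromic quadraticization}\label{alg}
\end{algorithm}

\section{Lower bounds}\label{sec:lower}

\subsection{Definite quadraticizations}

We begin with a simple observation, which explains why definiteness had to be given up.

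\begin{theorem}\label{thm:def}
Let $0<\lambda<1$ and $\M=\begin{bsmallmatrix}0&I\\-\lambda I&0\end{bsmallmatrix}$, so that $\kappa(\varphi)=(1+\lambda)/(1-\lambda)$. If $S(z)$ is a palindromic quadraticization and $z^{-1}S(z)$ is definite on $\T$, then $\kappa(S)\ge\kappa(\varphi)^2$.
\end{theorem}
\begin{proof}
On $\T$, all singular values of $\varphi(z)$ are equal to $|z-\lambda|$. Since $\varphi(\lambda)e_1=0$, the $(1,1)$ entry of $S(z)$ is a palindromic quadratic that vanishes at $\lambda$. So it is a multiple of $(z-\lambda)(1-\lambda z)$, which has modulus $|z-\lambda|^2$ on $\T$. The modulus of a diagonal entry of a definite matrix lies between its extreme singular values. It remains to compare $z=1$ with $z=-1$.
\end{proof}

\subsection{A family of pencils}

From now on $n\ge3$ and $0<\rho\le1/(2n)$. Define $n\times n$ matrices by
\[
\Lambda=\diag(1,\dots,n),\qquad B_{ij}=j-i,\qquad\Gamma_{ij}=\frac{i-j}{i+j}.
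\]
Both $B$ and $\Gamma$ are skew-symmetric, $B$ has rank two, and $\Lambda\Gamma+\Gamma\Lambda=-B$. Let $\varphi_\rho(z)$ be the pencil of the $\top$-NARE
\begin{equation}\label{eq:example}
(I+\rho\Lambda)X+X^\top(I-\rho\Lambda)-X^\top BX=0,
\end{equation}
that is,
\[
\varphi_\rho(z)=\begin{bmatrix}0&(1+z)I+(1-z)\rho\Lambda\\(1+z)I-(1-z)\rho\Lambda&-(1-z)B\end{bmatrix}.
\]
The constants implied by $\mathcal O$, $\lesssim$ and $\asymp$ below depend only on $n$ and on the parameters $d,m$ of the embedding under consideration.

On $\T$, the diagonal entries of the two off-diagonal blocks have modulus at least $2\rho$. Hence $\varphi_\rho(z)$ is non-critical and its inverse is $\mathcal O(\rho^{-2})$ on $\T$. The leading block of $\varphi_\rho(-1)^{-1}$ is $-\frac12\rho^{-2}\Lambda^{-1}B\Lambda^{-1}$. Therefore
\begin{equation}\label{eq:kapparho}
\kappa(\varphi_\rho)\asymp\rho^{-2}.
\end{equation}

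We use the Cayley variable $t$, with $z=(t-1)/(t+1)$. Then
\[
\varphi_\rho(z)=\frac2{t+1}H(tI-Z),\qquad H=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad Z=-HK=\begin{bmatrix}\rho\Lambda&B\\0&-\rho\Lambda\end{bmatrix}.
\]
The eigenvalues of $Z$ are $t_j=j\rho$, for $j=\pm1,\dots,\pm n$. Its eigenvectors are the columns of
\[
V=[v_1,\dots,v_n,v_{-1},\dots,v_{-n}]=\begin{bmatrix}I&\Gamma\\0&\rho I\end{bmatrix},
\]
and $\norm{v_j}\asymp1$.

Let $S(z)$ be a non-critical $(d,m)$-embedding of $\varphi_\rho(z)$, scaled so that $\norm S_\T=1$, and let $\eta=\kappa(S)$. The polynomials
\[
s(t)=(t+1)^{2d}S(z),\qquad e(t)=(t+1)^{\deg E}E(z)
\]
have coefficients $\mathcal O(1)$, and
\begin{equation}\label{eq:s}
s(-t)^\top=s(t),\qquad\norm{s(t)^{-1}}\le\eta\quad\text{for }t\in\iu\mathbb R.
\end{equation}
The vectors $u_j=e(t_j)v_j$ satisfy $s(t_j)u_j=0$ and $u_{-j}^\top s(t_j)=0$. Since $e(0)=E(-1)$ has orthonormal columns, $\norm{u_j}\asymp1$ when $\rho$ is small enough in terms of $n,d,m$. We assume this in the next two lemmas. Set
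\[
\omega_j=u_{-j}^\top s'(t_j)u_j=-\omega_{-j},\qquad\Delta=\diag(\omega_1,\dots,\omega_n).
\]

The following lemma is where the parity of the grade is used. For the pencil itself, the analogous numbers $v_{-j}^\top Hv_j$ are equal to $\rho$.

\begin{lemma}\label{lem:omega}
We have $\omega_j=\mathcal O(\rho^2)$ for all $j$.
\end{lemma}
\begin{proof}
Let $\wh s(t)=e(-t)^\top s(t)e(t)$. Its right division by $tI-Z$ has zero remainder, because $\wh s(t_j)v_j=0$ for all $j$. Dividing the quotient on the left by $tI+Z^\top$, we get
\begin{equation}\label{eq:div}
\wh s(t)=(tI+Z^\top)T(t)(tI-Z)+\Omega\,(tI-Z).
\end{equation}
The divisors are monic and $Z=\mathcal O(1)$. So the constant matrix $\Omega$ and the coefficients of $T(t)$ are $\mathcal O(1)$. From \eqref{eq:div},
\[
v_i^\top\wh s(t)v_j=(t+t_i)(t-t_j)\,v_i^\top T(t)v_j+(t-t_j)\,v_i^\top\Omega v_j.
\]
The left-hand side vanishes at $t=-t_i$, hence $v_i^\top\Omega v_j=0$ for $i\ne-j$. For $i=-j$, differentiation at $t_j$ gives $v_{-j}^\top\Omega v_j=\omega_j$. Thus
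\begin{equation}\label{eq:Omega}
V^\top\Omega V=\begin{bmatrix}0&-\Delta\\\Delta&0\end{bmatrix},\qquad\text{whence}\qquad\Omega^\top=-\Omega,\quad Z^\top\Omega=-\Omega Z.
\end{equation}

Since $V\begin{bsmallmatrix}-\Gamma\\I\end{bsmallmatrix}=\rho\begin{bsmallmatrix}0\\I\end{bsmallmatrix}$, the trailing block of $\Omega$ satisfies
\[
\rho^2\Omega_{22}=-(\Gamma\Delta+\Delta\Gamma).
\]
All off-diagonal entries of $\Gamma$ are nonzero. So $\omega_i+\omega_j=\mathcal O(\rho^2)$ for distinct $i,j\in\{1,\dots,n\}$. As $n\ge3$, we can take a third index $k$ and write $2\omega_i=(\omega_i+\omega_j)+(\omega_i+\omega_k)-(\omega_j+\omega_k)$.
\end{proof}

Let $p(t)=\det(tI-Z)$ and write $\det s(t)=p(t)q(t)$. The zeros of the polynomial $q$ are the additional eigenvalues. We show that an embedding can do better than $\rho^{-3}$ only by nearly repeating every eigenvalue of the pencil.

\begin{lemma}\label{lem:double}
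There is $\varepsilon_0=\varepsilon_0(n,d,m)>0$ such that, if $\eta\rho^3\le\varepsilon_0$, then $q$ has a zero in each of the $2n$ disjoint disks $|t-t_j|<\rho/4$.
\end{lemma}
\begin{proof}
Suppose that the disk around $t_j$ contains no zero of $q$. Then $t_j$ is a simple zero of $\det s$, so $\adj s(t_j)=\xi u_ju_{-j}^\top$ for some scalar $\xi$. Jacobi's formula gives $\xi\omega_j=p'(t_j)q(t_j)\ne0$. Since $|p'(t_j)|\asymp\rho^{2n-1}$, Lemma~\ref{lem:omega} implies
\[
\norm{\adj s(t_j)}\gtrsim\rho^{2n-3}|q(t_j)|.
\]

Now let $t$ lie on the segment $[-\iu\rho,\iu\rho]$. Each zero $\zeta$ of $q$ satisfies $|t-\zeta|\le(4n+5)|t_j-\zeta|$, so $|q(t)|\lesssim|q(t_j)|$. By \eqref{eq:s},
\[
\norm{\adj s(t)}\le\eta\,|p(t)q(t)|\lesssim\eta\rho^{2n}|q(t_j)|.
\]
As a function of $t/\rho$, the adjugate is a polynomial of degree at most $2dm$. All norms on such polynomials are equivalent, so the last bound also holds at $t=t_j$, with a larger constant. Comparing the two bounds gives $\eta\rho^3\gtrsim1$.
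\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $0<\rho\le1/(2n)$, and let $\varphi_\rho(z)$ be the pencil of \eqref{eq:example}.
\begin{enumerate}
\item Every exact $(d,m)$-embedding $S(z)$ of $\varphi_\rho(z)$ satisfies
\[
\kappa(S)\ge c_{n,d,m}\,\kappa(\varphi_\rho)^{3/2}.
\]
\item Every palindromic quadraticization $S(z)$ of $\varphi_\rho(z)$, exact or not, satisfies
\[
\kappa(S)\ge c_n\,\kappa(\varphi_\rho)^{3/2-1/n}.
\]
\end{enumerate}
The constants are positive and depend only on their subscripts.
\end{theorem}
\begin{proof}
Since $\kappa(S)\ge1$, by \eqref{eq:kapparho} we may assume that $\rho$ is small. We may also assume that $\eta=\kappa(S)$ is finite.

If $S(z)$ is exact, then $q$ can vanish only at $t=\pm1$. Lemma~\ref{lem:double} gives $\eta>\varepsilon_0\rho^{-3}$, and part 1 follows from \eqref{eq:kapparho}.

For part 2 we must show that $\eta\gtrsim\rho^{-3+2/n}$. We may assume that $\varepsilon=\eta\rho^3$ is smaller than any prescribed constant depending on $n$. We shall find a second right factor of $s(t)$ and estimate the determinant of its eigenvector matrix in two ways.

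\emph{A second right factor.} Here $e(t)=I$ and $\wh s=s$. The matrix $T$ in \eqref{eq:div} is the coefficient of $t^2$ in $s(t)$, so it is constant and symmetric. Adding $\zeta K(tI-Z)$ to $s(t)$, with $\zeta$ real, produces another palindromic quadraticization, because $KZ=-KHK$ is symmetric. This replaces $\Omega$ by $\Omega+\zeta K$. Since $K$ is invertible and $\kappa$ is continuous, it suffices to treat the case where $\Omega$ is invertible.

By \eqref{eq:div} and \eqref{eq:Omega},
\[
s(t)=(tI+Z^\top)\bigl(T(tI-Z)+\Omega\bigr),
\]
and $q$ is the determinant of the second factor. By Lemma~\ref{lem:double}, it has $2n$ distinct zeros. Hence $T$ is invertible, and
\[
s(t)=(tI+Z^\top)\,T\,(tI-\wt Z),\qquad\wt Z=Z-T^{-1}\Omega,
\]
where $\wt Z$ has one simple eigenvalue $\wt t_j$ in each disk $|t-t_j|<\rho/4$. Using \eqref{eq:Omega} again, we obtain
\begin{align}
s(t)^{-1}\Omega&=(tI-Z)^{-1}-(tI-\wt Z)^{-1},\label{eq:id1}\\
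(tI-\wt Z)^{-1}&=s(t)^{-1}(tI+Z^\top)T.\label{eq:id2}
\end{align}

\emph{Its eigenvectors.} We have $\wt Z^\top\Omega=-\Omega\wt Z$. Thus $\wt t_{-j}=-\wt t_j$, and the eigenvectors satisfy $\wt v_i^\top\Omega\wt v_j=0$ for $i\ne-j$. Since $\Omega$ is invertible, we can scale them so that $\wt v_{-j}^\top\Omega\wt v_j=\omega_j$. Their matrix $\wt V$, ordered like $V$, then satisfies $\wt V^\top\Omega\wt V=V^\top\Omega V$. In particular,
\begin{equation}\label{eq:det}
|\det\wt V|=|\det V|=\rho^n.
\end{equation}
The spectral projectors of $Z$ and $\wt Z$ are $v_jv_{-j}^\top\Omega/\omega_j$ and $\wt\Pi_j=\wt v_j\wt v_{-j}^\top\Omega/\omega_j$.

Let $\mathcal C_j$ be the circle $|t-t_j|=\rho/2$. The matrix polynomial $p(t)\det(tI-\wt Z)\,s(t)^{-1}$ has degree at most $4n$ and is $\mathcal O(\eta\rho^{4n})$ on $[-\iu\rho,\iu\rho]$. As in Lemma~\ref{lem:double}, the same bound holds on $\mathcal C_j$. There the scalar factor has modulus at least $(\rho/4)^{4n}$. Hence $s(t)^{-1}=\mathcal O(\eta)$ on $\mathcal C_j$, and \eqref{eq:id1} gives
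\[
R_j:=\frac1{2\pi\iu}\oint_{\mathcal C_j}s(t)^{-1}dt=\frac{v_jv_{-j}^\top-\wt v_j\wt v_{-j}^\top}{\omega_j}=\mathcal O(\eta\rho).
\]
By Lemma~\ref{lem:omega},
\begin{equation}\label{eq:close}
\wt v_j\wt v_{-j}^\top=v_jv_{-j}^\top+\mathcal O(\varepsilon).
\end{equation}

Multiplying \eqref{eq:close} by $v_{-j}/\norm{v_{-j}}^2$, we see that a nonzero multiple of $\wt v_j$ equals $v_j+\mathcal O(\varepsilon)$. For $j>0$ we replace $\wt v_j$ by this multiple and scale $\wt v_{-j}$ by the reciprocal factor, which preserves \eqref{eq:det} and \eqref{eq:close}. Now the first $n$ columns of $\wt V$ are $\begin{bsmallmatrix}I\\0\end{bsmallmatrix}+\mathcal O(\varepsilon)$. By \eqref{eq:close}, $\norm{\wt v_j}\asymp1$ for all $j$.

\emph{The determinant.} Let $\sigma_1\ge\dots\ge\sigma_{2n}$ be the singular values of $\wt V^{-1}$. The form of the first $n$ columns of $\wt V$ implies that $\sigma_{n+1}\le2$.

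On $\mathcal C_j$ we have $tI+Z^\top=Z_0^\top+\mathcal O(\rho)$, where $Z_0=\begin{bsmallmatrix}0&B\\0&0\end{bsmallmatrix}$ has rank two. Integrating \eqref{eq:id2} gives
\[
\wt\Pi_j=R_jZ_0^\top T+\mathcal O(\eta\rho^2).
\]
The row of $\wt V^{-1}$ with index $j$ is $\wt v_j^*\wt\Pi_j/\norm{\wt v_j}^2$. Therefore
\[
\wt V^{-1}=YZ_0^\top T+\mathcal O(\eta\rho^2)\qquad\text{for a matrix }Y=\mathcal O(\eta\rho).
\]
It follows that $\sigma_1\lesssim\eta\rho$ and $\sigma_3\lesssim\eta\rho^2$. By \eqref{eq:det},
\[
\rho^{-n}=\sigma_1\cdots\sigma_{2n}\lesssim(\eta\rho)^2(\eta\rho^2)^{n-2}=\eta^n\rho^{2n-2}.
\]
Thus $\eta\gtrsim\rho^{-3+2/n}$, and \eqref{eq:kapparho} completes the proof.
\end{proof}

Part 1 restricts the additional eigenvalues and part 2 restricts the size. The two restrictions cannot both be dropped. Indeed,
\[
\begin{bmatrix}0&\varphi(z)\\z\varphi(z)&0\end{bmatrix}
\]
is a $(1,4n)$-embedding with condition number $\kappa(\varphi)$. It consists of two copies of the original problem, so its structure saves nothing.

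\section{Conclusions}\label{sec:con}

The two quadraticizations in \eqref{eq:old} can be reconciled only in part. For a real non-critical pencil one can have the palindromic structure of the second together with the size and the eigenvalues of the first. The worst-case condition number then has order $\kappa^{3/2}$ for each fixed $n\ge3$. Among all palindromic quadraticizations, $3/2$ is still the smallest exponent that works for every $n$. For fixed $n$, relative perturbations of size $u$ can make $\varphi(z)^2$ critical as soon as $\kappa\ge u^{-1/2}$, while for \eqref{eq:S} this requires $\kappa$ to be of order at least $u^{-2/3}$.

These are results on conditioning. We have not optimized the constants, analyzed the rounding errors of Algorithm~\ref{alg}, or tested it numerically. It remains open whether the logarithm in Theorem~\ref{thm:upper} and the term $1/n$ in Theorem~\ref{thm:lower} can be removed.

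\begin{thebibliography}{10}

\bibitem{bimp}
P.~Benner, B.~Iannazzo, B.~Meini, and D.~Palitta.
\newblock Palindromic linearization and numerical solution of nonsymmetric algebraic $T$-Riccati equations.
\newblock {\em BIT}, 62:1649--1672, 2022.

\bibitem{blm}
D.~A. Bini, G.~Latouche, and B.~Meini.
\newblock {\em Numerical Methods for Structured Markov Chains}.
\newblock Oxford University Press, 2005.

\bibitem{bm}
D.~A. Bini and B.~Meini.
\newblock The cyclic reduction algorithm: from Poisson equation to stochastic processes and beyond.
\newblock {\em Numer. Algorithms}, 51:23--60, 2009.

\bibitem{be}
P.~Borwein and T.~Erd\'elyi.
\newblock Sharp extensions of Bernstein's inequality to rational spaces.
\newblock {\em Mathematika}, 43:413--423, 1996.

\bibitem{ddmp}
F.~De~Ter\'an, F.~M. Dopico, D.~S. Mackey, and V.~Perovi\'c.
\newblock Quadratic realizability of palindromic matrix polynomials.
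\newblock {\em Linear Algebra Appl.}, 567:202--262, 2019.

\bibitem{dhp}
F.~De~Ter\'an, C.~Hernando, and J.~P\'erez.
\newblock Structured strong $\ell$-ifications for structured matrix polynomials in the monomial basis.
\newblock arXiv:2010.06033, 2020.

\bibitem{hls}
T.-M. Huang, W.-W. Lin, and W.-S. Su.
\newblock Palindromic quadratization and structure-preserving algorithm for palindromic matrix polynomials of even degree.
\newblock {\em Numer. Math.}, 118:713--735, 2011.

\bibitem{imp}
B.~Iannazzo, B.~Meini, and F.~Poloni.
\newblock Invariant subspaces of $T$-palindromic pencils and algebraic $T$-Riccati equations.
\newblock arXiv preprint, February 2023.

\bibitem{pda}
T.~Li, C.-Y. Chiang, E.~K.-w. Chu, and W.-W. Lin.
\newblock The palindromic generalized eigenvalue problem $A^*x=\lambda Ax$: numerical solution and applications.
\newblock {\em Linear Algebra Appl.}, 434:2269--2284, 2011.

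\bibitem{m4}
D.~S. Mackey, N.~Mackey, C.~Mehl, and V.~Mehrmann.
\newblock Smith forms of palindromic matrix polynomials.
\newblock {\em Electron. J. Linear Algebra}, 22:53--91, 2011.

\bibitem{mp}
V.~Mehrmann and F.~Poloni.
\newblock Doubling algorithms with permuted Lagrangian graph bases.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 33:780--805, 2012.

\bibitem{spijker}
M.~N. Spijker.
\newblock On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem.
\newblock {\em BIT}, 31:551--555, 1991.

\end{thebibliography}

\end{document}
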